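# A short proof of an error bound for the estimate of a maximum of quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enss, Götz, Kohler, Krzyżak and Platz estimate the largest $\alpha$-quantile of a simulation output $m(p,X)$, $p\in[0,1]^l$, by a maximum of local order statistics on an equidistant design of size $n$. They bound its error for bandwidths with $h_n\to0$ and $nh_n^l\to\infty$, assuming that the densities are bounded away from zero near the quantiles. A short proof is given which counts the observations below two fixed thresholds. It yields their bound, with $\sqrt{\log n}$ in place of $\log n$, whenever in addition $nh_n^l/\log n\to\infty$. This restriction is unavoidable: for every other bandwidth sequence there is a model which satisfies the assumptions and violates the bound. If the error is truncated at one, or if $m$ is bounded, the restriction is not needed.

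*AMS classification:* Primary 62G05; secondary 62G20, 62G30.

*Key words and phrases:* Bandwidth condition, exponential inequality, local order statistics, maximal quantile.

## 1 Introduction

Let $\mathcal P=[0,1]^l$, let $X$ be an $\mathbb R^d$-valued random variable and let $m:\mathcal P\times\mathbb R^d\to\mathbb R$ be measurable. We regard $m(p,X)$ as the output of a simulation with parameter $p$. Fix $\alpha\in(0,1)$ and put
$$G_p(y)=\mathbf P\{m(p,X)\le y\},\qquad q_{p,\alpha}=\min\{y\in\mathbb R:G_p(y)\ge\alpha\}.$$
The quantity to be estimated from $n$ runs of the simulation is
$$M=\sup_{p\in\mathcal P}q_{p,\alpha}.$$

Enss et al. (2014) use the maximum $\hat M_n$ of local empirical quantiles with bandwidth $h_n>0$. They make the following assumption.

**(A)** There are $c_1,\delta>0$ such that every $G_p$ has a continuous derivative greater than $c_1$ on $[q_{p,\alpha}-\delta,q_{p,\alpha}+\delta]$.

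Their Theorem 1 states that (A) and
$$h_n\to0,\qquad n h_n^l\to\infty \tag{1}$$
imply
$$|\hat M_n-M|=O_{\mathbf P}\left(\frac{\log n}{\sqrt{nh_n^l}}+\omega_n\right),\quad\text{where}\quad \omega_n=\sup_{p,p'\in\mathcal P:\,\|p-p'\|_\infty\le h_n}|q_{p,\alpha}-q_{p',\alpha}|. \tag{2}$$
Here and below we refer to the preprint of May 16, 2014. We have not compared it with the text of the journal version.

This statement needs a correction. Among the sequences satisfying (1), the bound (2) holds in all models satisfying (A) *if and only if* $nh_n^l/\log n\to\infty$. We give a short proof in this entire range, with a better logarithmic factor, and a counterexample for every sequence outside it. The range includes all cases in which the rate in (2) tends to zero, or even stays bounded.

The idea of the proof is that the errors of the individual quantile estimates need not be analyzed. A threshold slightly above $M$ lies above all the quantiles at once, so every window is likely to have at least a fraction $\alpha$ of its observations below it. For a threshold slightly below $M-2\omega_n$, one well-chosen window is likely to have less than that fraction below it. Both claims follow from Markov's inequality.

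The only earlier proof of (2) known to us is that of Enss et al. (2014), and Remark 1 compares the two. Rewriting an event about a sample quantile as an event about a sum of indicators is a classical device, see Serfling (1980, Section 2.3.2). Xia (2018) applies it to independent observations with different distributions, and Plassier et al. (2025) to kernel quantile estimates at a fixed point. For rates of convergence of local medians and local quantiles see Truong (1989) and Heimrich, Kohler and Kristl (2020). Zhao (2026) studies maxima of local quantiles as critical values of tests. That paper derives limit laws under stronger regularity conditions, with windows containing many more than $\log n$ points, and finite sample bounds on the probability of underestimation. It also uses the observation that one good cell suffices to bound a maximum from below.

We write $I_A$ for the indicator of $A$, $|J|$ for the cardinality of $J$, $\|\cdot\|_\infty$ for the maximum norm and $\lfloor z\rfloor$ for the integer part of $z$. The notation $Z_n=O_{\mathbf P}(r_n)$ means $\lim_{c\to\infty}\limsup_{n\to\infty}\mathbf P\{|Z_n|>cr_n\}=0$. We assume that $p\mapsto q_{p,\alpha}$ is bounded, since otherwise $\omega_n=\infty$ for all $n$ and (2) is void.

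Section 2 recalls the estimate, Section 3 states the results and Section 4 contains the proofs.

## 2 Definition of the estimate

Let $p_1,\dots,p_n\in\mathcal P$ be the design points, let $X_1,\dots,X_n$ be independent copies of $X$, and set $Y_j=m(p_j,X_j)$. The *window* of $p\in\mathcal P$ is
$$J(p)=\{j:\|p_j-p\|_\infty\le h_n\}.$$
The estimate is given by
$$\hat q_{p,\alpha}=\min\Big\{y\in\mathbb R:\frac1{|J(p)|}\sum_{j\in J(p)}I_{\{Y_j\le y\}}\ge\alpha\Big\},\qquad \hat M_n=\max_{i=1,\dots,n}\hat q_{p_i,\alpha}.$$
Thus for every $y\in\mathbb R$
$$\hat q_{p,\alpha}\le y\quad\Longleftrightarrow\quad\sum_{j\in J(p)}\big(I_{\{Y_j\le y\}}-\alpha\big)\ge0. \tag{3}$$

Enss et al. (2014) take an equidistant design. We need only the consequence, also used there, that for some $c_2,c_3>0$ and all large $n$
$$c_2\, nh_n^l\le|J(p)|\le c_3\, nh_n^l\qquad(p\in\mathcal P). \tag{4}$$
To check this under (1), let $n=k^l$ and let the design be $\{t_1,\dots,t_k\}^l$ with $t_j\in[(j-1)/k,j/k]$. This covers the usual conventions for the end points. For $h_n\le1$ and $s\in[0,1]$, the interval $[s-h_n,s+h_n]\cap[0,1]$ has length between $h_n$ and $2h_n$, so it contains between $kh_n-2$ and $2kh_n+2$ of the $t_j$. Hence (4) holds with $c_2=2^{-l}$ and $c_3=3^l$ as soon as $kh_n\ge4$.

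## 3 Main results

Under (A) we have $G_p(q_{p,\alpha})=\alpha$ by continuity, and the mean value theorem gives
$$G_p(q_{p,\alpha}-\epsilon)\le\alpha-c_1\epsilon,\qquad G_p(q_{p,\alpha}+\epsilon)\ge\alpha+c_1\epsilon\qquad(p\in\mathcal P,\ 0<\epsilon\le\delta). \tag{5}$$
Our first theorem needs only this weaker condition.

**Theorem 1** *Assume that (5) holds for some $c_1,\delta>0$.*

**a)** *For any design and bandwidth with $N:=\min_{p\in\mathcal P}|J(p)|\ge1$, and any $0<\epsilon\le\delta$,*
$$\mathbf P\big\{M-2\omega_n-\epsilon<\hat M_n\le M+\epsilon\big\}\ge1-(n+1)\,e^{-Nc_1^2\epsilon^2/4}.$$

**b)** *Assume (1) and (4), and put $c_4=8/(c_1^2c_2\delta^2)$. If $nh_n^l\ge c_4\log n$ for all large $n$, in particular if $nh_n^l/\log n\to\infty$, then*
$$|\hat M_n-M|=O_{\mathbf P}\left(\sqrt{\frac{\log n}{nh_n^l}}+\omega_n\right), \tag{6}$$
*and hence (2) holds.*

**c)** *Under (1) and (4), with no further condition on $h_n$, the bound (6) holds with $\min\{|\hat M_n-M|,1\}$ on the left. If $m$ is bounded, it holds as it stands.*

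For Hölder continuous quantile functions we obtain an explicit rate.

**Corollary 1** *Assume (5), and let $|q_{p,\alpha}-q_{p',\alpha}|\le C\|p-p'\|_\infty^r$ on $\mathcal P$ for some $r\in(0,1]$ and $C>0$. Take $h_n=c\,(\log n/n)^{1/(2r+l)}$ with $c>0$, and a design satisfying (4). Then*
$$|\hat M_n-M|=O_{\mathbf P}\left(\Big(\frac{\log n}{n}\Big)^{r/(2r+l)}\right).$$

**Proof.** We have $nh_n^l/\log n=c^l(n/\log n)^{2r/(2r+l)}\to\infty$ and $\omega_n\le Ch_n^r$. Insert both into (6). □

With the bandwidth $c\,(\log^2n/n)^{1/(2r+l)}$, the same substitution gives Corollary 1 of Enss et al. (2014), whose rate has $\log^2n$ in place of $\log n$.

Our second theorem shows that, for the remaining bandwidths, (2) does not follow from (A).

**Theorem 2** *Let $\alpha\in(0,1)$, assume (1) and (4), and suppose that $\liminf_{n\to\infty}nh_n^l/\log n<\infty$. Then there is a model satisfying (A), with $q_{p,\alpha}$ constant in $p$, such that*
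$$\limsup_{n\to\infty}\mathbf P\{\hat M_n-M>\log n\}=1.$$
*In this model the rate in (2) is $o(\log n)$, so (2) is false.*

**Remark 1.** Enss et al. (2014) first bound the error of every $\hat q_{p_i,\alpha}$. To do so they couple the observations through the quantile transform, prove a comparison lemma for mixed samples, differentiate the inverse distribution functions, and apply a Vapnik–Chervonenkis inequality to a uniform order statistic. None of these steps occurs below. One could shorten their route by quoting Xia (2018), but one would still have to control the quantile of the mixture distribution in each window, and the growth of that distribution near it. Working with two thresholds common to all windows removes this step too.

**Remark 2.** Lemma 2 of Enss et al. (2014) requires $\epsilon<\delta$, while their union bound requires $\epsilon$ to be at least of order $\sqrt{\log n/(nh_n^l)}$. So their argument also tacitly needs $nh_n^l$ to exceed a multiple of $\log n$. Theorem 1 a) covers the same values of $\epsilon$ with a smaller bound on the error probability.

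## 4 Proofs

### 4.1 An auxiliary result

The following lemma is a weak form of the inequality of Hoeffding (1963). We include the standard exponential moment argument.

**Lemma 1** *Let $t>0$ and let $Z_j$, $j\in J$, be finitely many independent random variables with $|Z_j|\le1$ and $\mathbf EZ_j\le-t$. Then*
$$\mathbf P\Big\{\sum_{j\in J}Z_j\ge0\Big\}\le e^{-|J|t^2/4}.$$

**Proof.** Necessarily $t\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf Ee^{tZ_j/2}\le1-t^2/2+t^2/4\le e^{-t^2/4}$. By Markov's inequality and independence, the probability is at most $\prod_{j\in J}\mathbf Ee^{tZ_j/2}$. □

### 4.2 Proof of Theorem 1

**a)** Put $\eta=e^{-Nc_1^2\epsilon^2/4}$.

First let $y=M+\epsilon$. For every $j$ we have $y\ge q_{p_j,\alpha}+\epsilon$, so by (5) the variable $\alpha-I_{\{Y_j\le y\}}$ has mean at most $-c_1\epsilon$. By (3) and Lemma 1,
$$\mathbf P\{\hat M_n>y\}\le\sum_{i=1}^n\mathbf P\Big\{\sum_{j\in J(p_i)}\big(\alpha-I_{\{Y_j\le y\}}\big)>0\Big\}\le n\eta.$$

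Next let $y=M-2\omega_n-\epsilon$, and let $p^*$ be a design point with the largest quantile. Every $p\in\mathcal P$ is within distance $h_n$ of a design point, so $q_{p^*,\alpha}\ge M-\omega_n$. For $j\in J(p^*)$ it follows that $q_{p_j,\alpha}\ge M-2\omega_n=y+\epsilon$, so by (5) the variable $I_{\{Y_j\le y\}}-\alpha$ has mean at most $-c_1\epsilon$. By (3) and Lemma 1,
$$\mathbf P\{\hat M_n\le y\}\le\mathbf P\Big\{\sum_{j\in J(p^*)}\big(I_{\{Y_j\le y\}}-\alpha\big)\ge0\Big\}\le\eta.$$
Adding the two bounds proves a).

**b)** Let $\epsilon_n=\delta\sqrt{c_4\log n/(nh_n^l)}$. For large $n$, (4) gives $Nc_1^2\epsilon_n^2/4\ge2\log n$. Hence by a)
$$\mathbf P\{|\hat M_n-M|>\epsilon_n+2\omega_n\}\le\frac{n+1}{n^2}\qquad\text{whenever }\epsilon_n\le\delta. \tag{7}$$
The condition $\epsilon_n\le\delta$ is the same as $nh_n^l\ge c_4\log n$, so (6) follows.

**c)** For those $n$ with $\epsilon_n\le\delta$ use (7). For the others, $\min\{|\hat M_n-M|,1\}\le1<\epsilon_n/\delta$. If $|m|\le b$, use $|\hat M_n-M|\le2b\le 2b\,\epsilon_n/\delta$ in the second case. □

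### 4.3 Proof of Theorem 2

By (4) and the hypothesis there are $B>0$ and a subsequence along which $nh_n^l\le B\log n$ and every window has between $1$ and $B\log n$ elements. We consider only large $n$ in this subsequence. Choose $0<\gamma<\alpha<\beta<1$ so close together that
$$\rho:=\frac{1-\beta}{1-\gamma}\ge e^{-1/(4B)}.$$
Let $X$ be uniformly distributed on $(0,1)$, and define $m(0,x)=x$ and
$$m(p,x)=x+\frac{I_{\{x>\beta\}}}{\|p\|_\infty}\qquad(p\ne0).$$
Then $G_p(y)=y$ on $[0,\beta]$ for every $p$. Hence $q_{p,\alpha}=M=\alpha$ and $\omega_n=0$, and (A) holds with $c_1=1/2$ and $\delta=\min\{\alpha,\beta-\alpha\}/2$.

The cube $[0,1/\log n]^l$ contains $\lfloor1/(5h_n\log n)\rfloor^l$ disjoint open cubes of side $5h_n$. Since $h_n^l\le B\log n/n$, there are at least $\sqrt n$ of them for large $n$. In each, select a design point within distance $h_n$ of the centre. The points of its window lie in the same open cube. We thus obtain at least $\sqrt n$ disjoint windows $J(p_i)$, all of whose points satisfy $0<\|p_j\|_\infty\le1/\log n$.

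Consider one of these windows. Let $\nu$ be its size and let $S$ count its indices $j$ with $X_j\le\beta$. For its other indices $Y_j>M+\log n$. So by (3), $S<\alpha\nu$ implies $\hat M_n>M+\log n$.

The variable $S$ is binomial with parameters $\nu$ and $\beta$. Let $S'$ be binomial with parameters $\nu$ and $\gamma$. For $0\le s\le\nu$ we have
$$\beta^s(1-\beta)^{\nu-s}\ge\rho^\nu\,\gamma^s(1-\gamma)^{\nu-s}.$$
Together with $\nu\le B\log n$ and Markov's inequality for $S'$, this gives
$$\mathbf P\{S<\alpha\nu\}\ge\rho^\nu\,\mathbf P\{S'<\alpha\nu\}\ge n^{-1/4}\,(1-\gamma/\alpha).$$
Counts belonging to disjoint windows are independent, and therefore
$$\mathbf P\{\hat M_n\le M+\log n\}\le\big(1-n^{-1/4}(1-\gamma/\alpha)\big)^{\sqrt n}\le\exp\big(-(1-\gamma/\alpha)\,n^{1/4}\big)\to0$$
along the subsequence. □

**Remark 3.** For some bandwidths (2) fails even in a model which does not depend on $p$. Take $nh_n^l=\sqrt{\log n}$, $m(p,x)=x$ and $\mathbf P\{X>t\}=1/t$ for $t\ge1$. Then (1) and (A) hold. For large $n$, all observations in a given window exceed $\log n$ with probability at least $(\log n)^{-c_3\sqrt{\log n}}\ge n^{-1/4}$. The disjoint windows constructed above give $\mathbf P\{\hat M_n>\log n\}\to1$, whereas $M=1/(1-\alpha)$ and the rate in (2) is $(\log n)^{3/4}$.
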